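\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The fiducial efficiency ceiling from a union bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single association supports many calibrated possibility contours, and these
can enclose very different amounts of parameter volume. Raner has shown that,
at a fixed observation, the auxiliary-compatible contour of least volume ranks
parameter values by their generalized fiducial density. His proof solves a
Neyman--Pearson problem at every level and then matches the solutions with the
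cuts of the contour. We give a direct proof. Volume is written as an integral
of probabilities, and the probabilities are compared by a union bound. The
comparison takes one line. It needs no critical value, no matching step, and
no finiteness of the volumes involved. The same line proves the optimality of
the design-averaged contour and evaluates the ceiling: the least concentration
loss is half the expected minimum of the reciprocal fiducial density at two
independent fiducial draws.
\end{abstract}

\noindent\textbf{Keywords:} Inferential models, concentration risk,
minimum-volume sets, generalized fiducial inference, layer-cake formula.

\section{Introduction}

An inferential model (IM) turns a prediction of an unobserved auxiliary
variable into calibrated statements about a parameter \citep{MartinLiu2013}.
When the predictive sets are nested, the prediction is described by a
possibility contour \citep{LiuMartin2024}. Calibration bounds the probability
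of each cut of this contour from below and says nothing about its shape. A
natural way to choose the shape is to ask that the cuts, once mapped to
parameter space, have small volume. Integrating this volume over the levels
gives the concentration loss of \citet{Raner2026a}.

\citet{Raner2026b} solves the resulting problem for smooth, fully identified
associations. His main result, the fixed-data efficiency ceiling (Theorem~3.1
there), says that one should rank auxiliary values by probability density per
unit of parameter volume, and that this choice is optimal at all levels at
once. The ranking is that of the generalized fiducial density
(Proposition~5.1 there). Averaging the volume over a design measure gives a
companion optimum that is also sampling valid (Theorem~3.2 there).

Behind these results is the classical fact that density level sets have
minimum volume \citep{NunezGarcia2003,ScottNowak2006}. The usual proof is the
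exchange argument of \citet{NeymanPearson1933}. It is organized around a
critical value of the density, which has to be produced, shown to be positive,
and related to the level of the contour.

The purpose of this paper is to prove the ceiling theorem without a critical
value. The optimal contour is a rank, so it is uniformly distributed, and on
any set of lowest-ranked points it is at most the probability of that set.
These two facts show that its cuts meet such a set as little as the union
bound allows. One integration turns this into the volume inequality. The only
outside results used in this argument are Tonelli's theorem and the
probability integral transform, both of which the original proof uses in
addition to the Neyman--Pearson lemma.

The optimality theorems are Raner's. The device of slicing a function into
level sets and bounding intersections is also old: it is the standard proof of
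the Hardy--Littlewood rearrangement inequality
\citep[Theorem~3.4]{LiebLoss2001}. Our contribution is to apply the device
directly to the rank, which is what removes the intermediate steps.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:optimal}
proves the two optimality theorems and computes the minimal loss.
Section~\ref{sec:connections} gives the fiducial form of the result and
compares the proof with earlier ones. Section~\ref{sec:examples} contains two
examples, one of which shows that the original statement needs a support
convention at level zero.

\section{Background}\label{sec:background}

We work in the setting of \citet{Raner2026b}. The data arise from an
association
\[
    X=a(\theta,U),\qquad U\sim P_U,
\]
where $\Theta$ and the auxiliary space $\mathcal U$ are $d$-dimensional
Euclidean domains and $P_U$ has a Lebesgue density $f_U$. The association is
\emph{smooth and fully identified}: for each $x$, the equation
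$x=a(\vartheta,u)$ defines mutually inverse, continuously differentiable maps
$\vartheta\mapsto u_{x,\vartheta}$ and $u\mapsto\theta_x(u)$ between $\Theta$
and $\mathcal U$. All sets and functions are measurable, jointly in their
arguments, and $0\cdot\infty=0$.

\subsection{Contours and their calibration}

An auxiliary contour is a function $\gamma:\mathcal U\to[0,1]$. Its cuts are
the sets $\{\gamma\geq\alpha\}$, and it induces the parameter-space contour
$\pi_x(\vartheta)=\gamma(u_{x,\vartheta})$, whose cuts are
$\theta_x(\{\gamma\geq\alpha\})$.

\begin{definition}[Compatibility and validity]
The contour $\gamma$ is \emph{compatible} if
$P_U\{\gamma\geq\alpha\}\geq1-\alpha$ for all $\alpha\in[0,1]$, and
\emph{exact} if equality always holds, that is, if
$\gamma(U)\sim\operatorname{Unif}(0,1)$. A family $(\pi_x)$ is \emph{sampling
valid} if $P_\theta\{\pi_X(\theta)<\alpha\}\leq\alpha$ for all $\theta$ and
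$\alpha$.
\end{definition}

We use the probability integral transform in its usual form: if a real random
variable $Z$ has a continuous distribution function $F$, then
$F(Z)\sim\operatorname{Unif}(0,1)$
\citep[Theorem~2.1.10]{CasellaBerger2002}.

\subsection{Volume costs and scores}

Let $\nu(d\vartheta)=v(\vartheta)\,d\vartheta$ measure volume in $\Theta$. By
change of variables, the image of $S\subseteq\mathcal U$ has volume
\[
    \mu_x(S):=\nu\{\theta_x(S)\}=\int_S K_x(u)\,du,
    \qquad K_x(u)=v(\theta_x(u))\,|\det D_u\theta_x(u)|.
\]
For a $\sigma$-finite design measure $w$ on $\Theta$, the averaged versions
are
\[
    \bar K_w(u)=\int_\Theta E_\eta\{K_X(u)\}\,w(d\eta),
    \qquad \mu_w(S)=\int_S\bar K_w(u)\,du.
\]
The \emph{concentration loss} and the \emph{averaged concentration risk} of
$\gamma$ are
\begin{equation}\label{eq:loss}
    L_x(\gamma)=\int_0^1\mu_x\{\gamma\geq\alpha\}\,d\alpha,
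    \qquad
    R_w(\gamma)=\int_\Theta E_\eta\{L_X(\gamma)\}\,w(d\eta)
    =\int_0^1\mu_w\{\gamma\geq\alpha\}\,d\alpha,
\end{equation}
where the last equality is Tonelli's theorem.

The two \emph{scores} are $\rho_x=f_U/K_x$ and $\rho_w=f_U/\bar K_w$.
Whenever a score is used, its denominator is assumed to be positive and finite
$P_U$-almost surely; for $K_x$ this is automatic if $0<v<\infty$. On the
exceptional set we put the score equal to zero. Both pairs
$(\mu,\rho)=(\mu_x,\rho_x)$ and $(\mu,\rho)=(\mu_w,\rho_w)$ then satisfy
\begin{equation}\label{eq:density}
    P_U(du)=\rho(u)\,\mu(du).
\end{equation}
In particular, $P_U\{\rho=0\}=0$.

\section{Optimal contours from a union bound}\label{sec:optimal}

\subsection{The ceiling at a fixed observation}

By \eqref{eq:density}, a unit of probability placed at $u$ costs $1/\rho(u)$
units of volume. A set of probability $1-\alpha$ can leave out at most
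probability $\alpha$ of the points that cost $t$ or more. The proof below
checks that the cut of the ceiling contour leaves out as much as this permits,
for every $t$ simultaneously.

\begin{theorem}[Fixed-data ceiling; {\citealp[Theorem~3.1]{Raner2026b}}]
\label{thm:ceiling}
Fix $x$, suppose that $\rho_x(U)$ has a continuous distribution, and put
\[
    \gamma_x^{\mathrm{ceil}}(u)=P_U\{\rho_x(U)\leq\rho_x(u)\}.
\]
This contour is exact, and hence compatible. For each $\alpha\in(0,1]$, its
cut $\{\gamma_x^{\mathrm{ceil}}\geq\alpha\}$ minimizes $\mu_x(S)$ over all
sets $S$ with $P_U(S)\geq1-\alpha$. The same holds at $\alpha=0$ once the
points with $\rho_x=0$ are removed from the cut. Finally,
$\gamma_x^{\mathrm{ceil}}$ minimizes $L_x$ over all compatible contours.
\end{theorem}

\begin{proof}
Write $P,\mu,\rho,\gamma^\star$ for
$P_U,\mu_x,\rho_x,\gamma_x^{\mathrm{ceil}}$, and let
$S^\star=\{\gamma^\star\geq\alpha\}$, where $\alpha\in[0,1]$. By the
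probability integral transform, $\gamma^\star(U)$ is uniform, which is
exactness.

For $t>0$ let $B_t=\{\rho\leq1/t\}$. By definition,
$\gamma^\star\leq P(B_t)$ on $B_t$. So if $P(S)\geq1-\alpha$, then
\begin{equation}\label{eq:key}
    P(S^\star\cap B_t)
    \;\leq\;P\{\alpha\leq\gamma^\star(U)\leq P(B_t)\}
    \;=\;\bigl(P(B_t)-\alpha\bigr)_+
    \;\leq\;P(S\cap B_t),
\end{equation}
the last step being the union bound $P(B_t)\leq P(S\cap B_t)+P(S^c)$. For any
set $A$, Tonelli's theorem and \eqref{eq:density} give
\begin{equation}\label{eq:slice}
    \int_0^\infty P(A\cap B_t)\,dt=\int_A\frac{dP}{\rho}
    =\mu(A\cap\{\rho>0\}).
\end{equation}
Integrating \eqref{eq:key} over $t$ therefore yields
$\mu(S^\star\cap\{\rho>0\})\leq\mu(S)$. If $\alpha>0$, the left side is
$\mu(S^\star)$, because $\gamma^\star=0$ wherever $\rho=0$. For the last
claim, take $S=\{\gamma\geq\alpha\}$ with $\gamma$ compatible and integrate
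over $\alpha$.
\end{proof}

The cut at level zero is all of $\mathcal U$. If $f_U>0$ almost everywhere on
$\mathcal U$, the removed points form a Lebesgue-null set, and the cut itself
is optimal for every $\alpha\in[0,1]$, as stated by \citet{Raner2026b}.
Without some such convention the claim at level zero is false; see
Section~\ref{sec:triangular}. This level has no effect on the loss.

\subsection{The design-averaged optimum}

The proof used nothing about $(\mu,\rho)$ beyond \eqref{eq:density} and the
continuity of the law of $\rho(U)$. It therefore covers the averaged cost as
well. Since no volumes were subtracted, the risks need not be assumed finite.

\begin{theorem}[Design-averaged optimum; {\citealp[Theorem~3.2]{Raner2026b}}]
\label{thm:design}
Suppose that $0<\bar K_w<\infty$ $P_U$-almost surely and that $\rho_w(U)$ has
a continuous distribution. Then
\[
    \gamma_w^\star(u)=P_U\{\rho_w(U)\leq\rho_w(u)\}
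\]
is exact and minimizes $R_w$ over all compatible contours that do not depend
on the data. Its $\alpha$-cut has probability $1-\alpha$ and is of the form
$\{\rho_w\geq c_\alpha\}$ with $c_\alpha\in[0,\infty]$. The induced contours
$\pi_{x,w}^\star(\vartheta)=\gamma_w^\star(u_{x,\vartheta})$ are sampling
valid, and $\sup_\vartheta\pi_{x,w}^\star(\vartheta)=1$ for every $x$.
\end{theorem}

\begin{proof}
Exactness and optimality follow from the preceding proof with
$(\mu,\rho)=(\mu_w,\rho_w)$, together with \eqref{eq:loss}. If $F$ is the
distribution function of $\rho_w(U)$, then $\{s\geq0:F(s)\geq\alpha\}$ is a
closed half-line or is empty, which gives the form of the cuts. When
$X=a(\theta,U)$ we have $u_{X,\theta}=U$, so
$\pi_{X,w}^\star(\theta)=\gamma_w^\star(U)$ is uniform, and validity follows.
Uniformity also forces $\sup_u\gamma_w^\star(u)=1$, and $u_{x,\vartheta}$ runs
through all of $\mathcal U$ as $\vartheta$ varies.
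\end{proof}

\subsection{The minimal loss and a comparison of two draws}
\label{sec:value}

The proofs of both theorems are now complete. They also give the optimal
values. Let $(\mu,\rho)$ be either of the two pairs, and let $\gamma^\star$ be
its optimal contour. With $S=S^\star$, the two ends of \eqref{eq:key} agree,
so by \eqref{eq:slice},
\begin{equation}\label{eq:cutvolume}
    \mu\{\gamma^\star\geq\alpha\}
    =\int_0^\infty\bigl(P_U(B_t)-\alpha\bigr)_+\,dt,
    \qquad 0<\alpha\leq1.
\end{equation}
Put $k=1/\rho$, so that $B_t=\{k\geq t\}$, and let $U'$ be an independent copy
of $U$. Integration over $\alpha$ shows that the minimal loss, or minimal
averaged risk, is
\begin{equation}\label{eq:value}
    \frac12\int_0^\infty P_U(B_t)^2\,dt
    =\frac12\,E\min\{k(U),k(U')\}.
\end{equation}

This formula has a direct explanation, which proves the integrated optimality
a second time without comparing any cuts. A contour prefers one of two draws,
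and the preferred draw costs at least as much as the cheaper one. In detail,
the criteria in \eqref{eq:loss} equal $\int\gamma\,d\mu$ by Tonelli's theorem.
If $\gamma$ is compatible, then $P_U\{\gamma\leq b\}\leq b$ for $b\in[0,1]$,
as is seen by letting $\alpha\downarrow b$ when $b<1$. Using this at
$b=\gamma(U)$, and then the symmetry of $(U,U')$, we get
\begin{align*}
    \int\gamma\,d\mu
    \;\geq\;E\{k(U)\gamma(U)\}
    &\;\geq\;E\bigl[k(U)\,1\{\gamma(U')\leq\gamma(U)\}\bigr]\\
    &\;=\;\tfrac12E\bigl[k(U)\,1\{\gamma(U')\leq\gamma(U)\}
          +k(U')\,1\{\gamma(U)\leq\gamma(U')\}\bigr]\\
    &\;\geq\;\tfrac12E\min\{k(U),k(U')\},
\end{align*}
since at least one of the two indicators equals one. On the other hand,
$\gamma^\star$ vanishes on $\{\rho=0\}$, so its definition gives
$\int\gamma^\star d\mu=E[k(U)\,1\{k(U)\leq k(U')\}]$. This equals the lower
bound, by symmetry and because $k(U)\neq k(U')$ almost surely. The idea of
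judging a ranking by its verdict on two independent draws is taken from the
ranking literature \citep{ClemenconLugosiVayatis2008}.

\section{Fiducial and literature connections}\label{sec:connections}

\subsection{The fiducial form of the ceiling}

In the present setting the generalized fiducial distribution $\mathrm R_x$ is
the law of $\theta_x(U)$ \citep{Hannig2016}. To recognize the optimal score as
its density, it is enough to transport \eqref{eq:density} to $\Theta$.

\begin{proposition}[{cf.\ \citealp[Proposition~5.1]{Raner2026b}}]
\label{prop:fiducial}
Under the assumptions of Theorem~\ref{thm:ceiling}, the function
$r_x(\vartheta)=\rho_x(u_{x,\vartheta})$ is a density of $\mathrm R_x$ with
respect to $\nu$, and
\[
    \pi_x^{\mathrm{ceil}}(\vartheta):=\gamma_x^{\mathrm{ceil}}(u_{x,\vartheta})
    =\mathrm R_x\{\eta:r_x(\eta)\leq r_x(\vartheta)\}.
\]
Moreover, if $T$ and $T'$ are independent draws from $\mathrm R_x$, then
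\[
    L_x(\gamma_x^{\mathrm{ceil}})
    =\frac12\,E\min\left\{\frac1{r_x(T)},\frac1{r_x(T')}\right\}.
\]
\end{proposition}

\begin{proof}
The bijection $\theta_x$ carries $\mu_x$ to $\nu$, and
$\rho_x=r_x\circ\theta_x$. Hence, for $B\subseteq\Theta$,
\[
    \mathrm R_x(B)=\int 1_B(\theta_x(u))\,r_x(\theta_x(u))\,\mu_x(du)
    =\int_Br_x\,d\nu.
\]
Since $r_x(T)$ has the law of $\rho_x(U)$, the other two claims restate the
definition of $\gamma_x^{\mathrm{ceil}}$ and \eqref{eq:value}.
\end{proof}

The ceiling is thus the probability-to-possibility transform of
\citet{Dubois2004}, applied to the fiducial density.

\subsection{Comparison with earlier proofs}

\citet{Raner2026b} obtains the minimizing sets by citing the Neyman--Pearson
lemma \citep[Theorem~3.2.1]{LehmannRomano2005}. As $\mu_x$ typically has
infinite mass, the version needed is the one for general measures, a close
relative of the bathtub principle \citep[Theorem~1.14]{LiebLoss2001}. The
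shortest self-contained form of that route known to us runs as follows.
\begin{enumerate}
    \item For $0<\alpha<1$, choose $c$ with $P_U\{\rho\geq c\}=1-\alpha$, and
    identify $\{\rho\geq c\}$ with the cut of the contour.
    \item Check that $c>0$ and that $\mu\{\rho\geq c\}<\infty$, and set aside
    competitors of infinite volume.
    \item Integrate $(1_S-1_{\{\rho\geq c\}})(c-\rho)\geq0$ against $\mu$,
    separate the terms, and divide by $c$.
    \item Treat $\alpha=0$ and $\alpha=1$ separately, since $c$ may then be
    zero or infinite.
\end{enumerate}
The third step is short, and \eqref{eq:key}--\eqref{eq:slice} take its place.
The simplification is that the other three steps are no longer needed. The cut
is used as it is defined, the integrands are nonnegative, and \eqref{eq:key}
holds for all $\alpha\in[0,1]$ alike. The numbers $c_\alpha$ appear in
Theorem~\ref{thm:design} only because they are part of its statement. In
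addition, the middle term of \eqref{eq:key} supplies the value of the minimum.

\citet{Tabri2026} has recently given another proof of the Neyman--Pearson
lemma, by partial matching and complementary slackness; it too selects a
scaling parameter to meet the level constraint. The closest counterpart of
Theorem~\ref{thm:ceiling} outside the IM literature is the optimal
mass--volume curve of \citet{ClemenconThomas2018}. For a bounded Lebesgue
density without flat parts, they show that ranking by the density minimizes
volume at every mass level. Under a further invertibility condition they also
show that the slope of the optimal curve is the reciprocal of a density
quantile, and \eqref{eq:cutvolume} is an integrated form of that relation.

\section{Examples}\label{sec:examples}

\subsection{A uniform scale model}

Let $X$ be the largest of $n\geq2$ independent
$\operatorname{Unif}(0,\theta)$ observations. Then $X=\theta U$, where we take
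$\Theta=\mathcal U=(0,\infty)$ and $f_U(u)=nu^{n-1}1\{u\leq1\}$. With ordinary
length, $K_x(u)=x/u^2$, so that
\[
    \rho_x(u)=\frac{nu^{n+1}}{x}\,1\{u\leq1\},
    \qquad
    \pi_x^{\mathrm{ceil}}(\vartheta)=(x/\vartheta)^n\,1\{\vartheta\geq x\}.
\]
The cheaper of two draws is the larger one, which has density $2nm^{2n-1}$ on
$(0,1)$. Formula \eqref{eq:value} gives the minimal loss
\[
    \frac12\int_0^1\frac{x}{nm^{n+1}}\,2nm^{2n-1}\,dm=\frac{x}{n-1},
\]
in agreement with the area $\int_x^\infty(x/\vartheta)^n\,d\vartheta$ under
the contour.

\subsection{A location model with bounded error}\label{sec:triangular}

Let $X=\theta+U$ with $\Theta=\mathcal U=\mathbb R$ and $f_U(u)=(1-|u|)_+$,
again with ordinary length. Here $K_x=1$, and $\rho_x(U)=1-|U|$ has a
continuous distribution. The ceiling is
$\gamma_x^{\mathrm{ceil}}(u)=(1-|u|)_+^2$, and for $\alpha>0$ its cut is an
interval of length $2(1-\sqrt\alpha)$. Its cut at level zero is $\mathbb R$,
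although $(-1,1)=\{\rho_x>0\}$ has probability one and length two. The
qualification at $\alpha=0$ in Theorem~\ref{thm:ceiling} therefore cannot be
dropped.

\section{Concluding remarks}

The fixed-data ceiling and the design-averaged optimum both come from
\eqref{eq:key}: the cuts of the rank contour attain the union bound on every
set of most expensive points. Smoothness of the association serves only to
express the cost as a Jacobian. The proof of Theorem~\ref{thm:ceiling} applies
unchanged on any measurable space, provided that the volume of images is a
measure $\mu$ satisfying \eqref{eq:density} and that $\rho(U)$ has a
continuous law. When distinct auxiliary values have overlapping parameter
images, that volume need not be additive, and the argument does not address
this case.

\end{document}
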